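# Universality of Monotone-Value Neural Networks: One Bundle at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

*Monotone-value neural networks (MVNNs)* are used to learn agents' preferences in combinatorial assignment. Weissteiner et al. (2022) proved that they are *universal*: they represent exactly the monotone and normalized value functions. Their proof, like later proofs for related networks, writes the target as a telescoping sum of indicator functions and builds each indicator from several layers of logical gates. In this paper, we give a short induction that needs neither step. We remove the most valuable bundle, fit the remaining ones, and restore the removed bundle with one capped addition. The same induction recovers the original network dimensions, and it also shows that width $m+2$ suffices for $m$ items.

## 1 Introduction

In combinatorial auctions and course allocation, agents have values for *bundles* of items. There are too many bundles to ask about all of them, so learning-based mechanisms fit a model to a small number of reports. Such a model should respect that additional items never hurt and that the empty bundle is worthless. It should also be able to express every preference with these two properties.

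Weissteiner et al. (2022) designed MVNNs for this purpose. Their main theorem states that MVNNs meet both requirements. In this paper, we give a simpler proof of that theorem.

### 1.1 Universality of Monotone Networks

The original proof lists all bundles by value and expresses the value function as a telescoping sum of indicators. It writes each indicator as a conjunction of disjunctions, implements both kinds of gates by neurons, and connects them through a triangular matrix. Soumalias et al. (2024) extended this proof to multisets of items.

For real inputs, Mikulincer and Reichman (2022) interpolated monotone data with three hidden layers of threshold gates, and Sartor et al. (2025) treated activations that saturate on alternating sides. Both works also sort the data, construct indicators of the upper level sets, and telescope.

Closest to our method is the work of Hanin and Sellke (2017, Proposition 4) on *unconstrained* ReLU networks. They interpolate on a finite set by removing a vertex of its convex hull, fitting the rest, and correcting the result. We borrow this form of induction. However, their correction takes a minimum and a maximum with affine functions of opposite slopes, so it needs negative weights. Our observation is that, if one removes the point of *largest value* instead, the correction is a single capped addition, which an MVNN can perform.

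The other ingredient is classical. The indicator that a bundle contains a given set is the unanimity game of Shapley (1953), and a standard AND neuron computes it. Mikulincer and Reichman (2022) use such neurons too.

### 1.2 Our Contribution

1. We prove the universality theorem from the definition alone (Section 3). The proof consists of one formula, checked in two cases. It uses no level sets, telescoping sum or Boolean normal form.
2. We show that no quantitative information is lost (Section 3.1). One further identity gives the dimensions $[m,q,q,1]$ that Weissteiner et al. (2022) obtained for $q$ bundles. The induction also gives networks whose width does not depend on $q$.

## 2 Preliminaries

In this section, we recall the setting of Weissteiner et al. (2022). We consider a single agent and omit the agent's index.

### 2.1 Formal Model

Let $\mathcal X=\{0,1\}^m$ be the set of bundles of $m$ items. We identify each bundle with the set of items it contains. Let $\mathcal V$ be the set of functions $v:\mathcal X\to\mathbb R_+$ with the following properties:

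- **(M) Monotonicity:** $v(x)\le v(y)$ whenever $x\subseteq y$.
- **(N) Normalization:** $v(\emptyset)=0$.

### 2.2 Monotone-Value Neural Networks

**Definition 1 (MVNN).** Fix a cutoff $t>0$ and let $\varphi_{0,t}(z):=\min(t,\max(0,z))$, applied componentwise. An *MVNN* is a real-valued function on $\mathcal X$ of the form

$$
f(x)=W^{K}\varphi_{0,t}\big(W^{K-1}\cdots\varphi_{0,t}(W^1x+b^1)\cdots+b^{K-1}\big),
$$

with weight matrices $W^k\ge0$ and bias vectors $b^k\le0$. The number $K-1\ge1$ of hidden layers and their widths are arbitrary.

Allowing $K=1$ would only admit non-negative linear functions, which lie in $\mathcal V$, so it would not affect the results below.

The class of MVNNs does not depend on $t$. Since $\varphi_{0,t}(tz)=t\,\varphi_{0,1}(z)$, one passes from cutoff $1$ to cutoff $t$ by multiplying $W^1$ and all biases by $t$ and dividing $W^K$ by $t$. We therefore work with $\varphi:=\varphi_{0,1}$.

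## 3 Universality of MVNNs

The key idea is to add a bonus for containing the most valuable bundle and then to cap the total at that bundle's value. The bonus and the cap together make this bundle's value exact. The cap harms no other bundle, because none is worth more.

**Theorem 1 (Universality; Weissteiner et al., 2022).** *A function on $\mathcal X$ is an MVNN if and only if it belongs to $\mathcal V$.*

*Proof.*

**1. Every MVNN lies in $\mathcal V$.** Each layer preserves the componentwise order because $W^k\ge0$, and it maps $0$ to $0$ because $b^k\le0$. This gives (M) and (N), and hence non-negativity.

**2. Every $v\in\mathcal V$ is an MVNN.** We show by induction on $|D|$ that, for every $D\subseteq\mathcal X$, some MVNN agrees with $v$ on $D$. The case $D=\mathcal X$ is the claim.

If $v$ vanishes on $D$, in particular if $D$ is empty, take the zero network. Otherwise, let $S\in D$ have the largest value $c:=v(S)>0$, and let $f$ be an MVNN that agrees with $v$ on $D\setminus\{S\}$. Define

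$$
u_S(x):=\varphi\Big(\sum_{j\in S}x_j+1-|S|\Big),
\qquad
g:=c\,\varphi\Big(\frac fc+u_S\Big). \tag{1}
$$

The neuron $u_S$ equals $1$ if $S\subseteq x$ and $0$ otherwise. Its bias is non-positive, since $S\ne\emptyset$ by (N). Thus $g$ is an MVNN: add $u_S$ to the first hidden layer of $f$, copy it through the later hidden layers using $\varphi(u_S)=u_S$, and append the outer neuron of (1) as a new hidden layer with output weight $c$.

Now let $x\in D$, so that $0\le v(x)\le c$.

- **Case 1: $S\subseteq x$.** Then $g(x)=c$ because $f\ge0$, and $v(x)=c$ by (M).
- **Case 2: $S\not\subseteq x$.** Then $x\neq S$, so $g(x)=c\,\varphi(v(x)/c)=v(x)$.

Hence $g$ agrees with $v$ on $D$. ∎

Appendix A.1 carries out the construction on a small example.

**Remark 1 (XOR Bids).** The network $f$ produced by the induction never exceeds $c$, so $g=\max(f,c\,u_S)$. The final network therefore evaluates $v(x)=\max_{S\subseteq x}v(S)$, the familiar representation of $v$ as an XOR bid (Nisan, 2000). Unrolled, the induction inserts the bids from lowest to highest, and in this order each maximum is a capped sum.

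### 3.1 Network Size

Theorem 1 makes no claim about size, but the original proof supplies a bound. Part (a) of the next corollary recovers it (Weissteiner et al., 2022, Corollary C.1). Part (b) is a by-product of the induction.

**Corollary 1 (Interpolation).** *Let $v\in\mathcal V$ and let $D$ be a set of $q\ge1$ bundles. Then $v$ agrees on $D$ with*

*(a) an MVNN with two hidden layers and dimensions $[m,q,q,1]$;*

*(b) an MVNN with at most $q+1$ hidden layers, each having at most $m+2$ neurons and at most $2m+2$ non-zero incoming weights.*

The proof is in Appendix A.2. Every MVNN vanishes at $\emptyset$, so taking $D=\mathcal X\setminus\{\emptyset\}$ in (a) represents all of $v$ with the original dimensions $[m,2^m-1,2^m-1,1]$. The network in (b) has $O(mq)$ non-zero weights, whereas the triangular matrix of the original construction alone has $q(q+1)/2$.

## 4 Conclusion

We have shown that the universality of MVNNs follows from repeating one capped addition. The argument also makes the role of the activation function visible: its lower kink detects a bundle, and its upper kink stops the output at that bundle's value. The resulting function can be laid out either in two wide hidden layers or in many narrow ones.

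## References

- B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. arXiv:1708.02691, 2017.
- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- D. Mikulincer and D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275, 2022.
- N. Nisan. Bidding and allocation in combinatorial auctions. In *ACM Conference on Electronic Commerce*, 2000.
- D. Sartor, A. Sinigaglia, and G. A. Susto. Advancing constrained monotonic neural networks: Achieving universal approximation beyond bounded activations. In *ICML*, 2025. arXiv:2505.02537.
- L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.
- E. N. Soumalias, J. Weissteiner, J. Heiss, and S. Seuken. Machine learning-powered combinatorial clock auction. In *AAAI*, 2024. arXiv:2308.10226.
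- J. Weissteiner, J. Heiss, J. Siems, and S. Seuken. Monotone-value neural networks: Exploiting preference monotonicity in combinatorial assignment. In *IJCAI*, 2022. arXiv:2109.15117.

## Appendix

## A Details on the Construction

This appendix contains an example (A.1) and the proof of the size bounds (A.2). Theorem 1 depends on neither.

### A.1 Example

Consider the value function from Example C.1 of Weissteiner et al. (2022):

| $x$ | 000 | 100 | 010 | 001 | 110 | 011 | 101 | 111 |
|---|---|---|---|---|---|---|---|---|
| $v(x)$ | 0 | 1 | 1 | 1 | 1 | 2 | 3 | 4 |

Equation (1) reads $g=\min(c,\,f+c\,u_S)$. Inserting the four bundles of value $1$ gives the function $f_1=\min(1,x_1+x_2+x_3)$. The remaining three steps are

$$
\begin{aligned}
f_2&=\min(2,\;f_1+2u_{\{2,3\}}),\\
f_3&=\min(3,\;f_2+3u_{\{1,3\}}),\\
v&=\min(4,\;f_3+4u_{\{1,2,3\}}).
\end{aligned}
$$

### A.2 Proof of Corollary 1

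*Proof.* Both parts rearrange the function constructed for $D$ in the proof of Theorem 1.

**(a)** We show along the same induction that this function has the form

$$
\sum_{j=1}^{r}a_j\,\varphi(h_j),\qquad r\le|D|,\quad a_j\ge0,\quad \sum_{j=1}^r a_j=\max_{x\in D}v(x), \tag{2}
$$

where each $h_j$ is a sum of neurons $u_T$ with $\emptyset\ne T\in D$. We take the maximum over an empty set to be $0$.

The zero network is the empty sum. In the induction step, $f$ has the form (2) for $D\setminus\{S\}$, so $A:=\sum_j a_j$ satisfies $0\le f\le A\le c$. Then

$$
g=\sum_{j=1}^{r}a_j\,\varphi(h_j+u_S)+(c-A)\,\varphi(u_S),
$$

because both sides equal $c$ where $u_S=1$, and both equal $f$ where $u_S=0$. The new coefficients are non-negative and sum to $c$, so $g$ has the form (2) for $D$.

Finally, (2) is an MVNN with the neurons $u_T$ in its first hidden layer and the neurons $\varphi(h_j)$ in its second. Each layer has at most $q$ neurons, and we pad it with zero neurons if necessary.

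**(b)** If $v$ vanishes on $D$, the zero network suffices. Otherwise, let $S_1,\dots,S_r$, with $r\le q$, be the bundles in the order in which the induction inserts them. Set $c_k:=v(S_k)>0$ and $c_0:=0$. By (1), the constructed function is $c_ry_r$, where

$$
y_0:=0,\qquad y_k:=\varphi\Big(\frac{c_{k-1}}{c_k}\,y_{k-1}+u_{S_k}\Big).
$$

Let hidden layer $k\le r$ hold $(x,\,u_{S_k},\,y_{k-1})$, and let hidden layer $r+1$ hold $y_r$. Since $\varphi(x)=x$ on $\mathcal X$, each layer is computed from the preceding one with non-negative weights and non-positive biases. It needs at most $m$ non-zero weights to copy $x$, at most $m$ for $u_{S_k}$, and at most two for the remaining neuron. ∎

**Remark A.1 (Origin of the Two Layouts).** Written out, the network in (a) is essentially that of Mikulincer and Reichman (2022), with their first two hidden layers merged, as binary inputs allow. Only its derivation differs here. The device in (b) of carrying a copy of the input beside a running value comes from Hanin (2017) and Hanin and Sellke (2017).
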